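# How much signal can there be in tokenization space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Geh et al. (2024) observed that non-canonical tokenizations hold almost none of a string's probability, yet improve multiple-choice accuracy by a few points. We construct random text sources, over a growing alphabet and with their own BPE vocabularies of $N$ tokens, on which this effect is maximal and unavoidable. Every training procedure that sees only canonical token IDs and comes within $o(1)$ of the best held-out loss has accuracy $1/2+o(1)$ with canonical tokenizations and $1-o(1)$ with non-canonical ones. Under a tighter loss tolerance, the latter also hold a vanishing share of each answer's probability. The result covers every architecture, needs no complexity assumption, and allows corpora of $T$ documents with $T/N^2\to0$ as slowly as desired.

We also prove two limits. Given $m$ solved problems and unlimited time, a classifier that reads only canonical IDs comes within $O(\sqrt{N\log N/m})$ of any given method that uses the BPE tokenizer. Our sources show that this rate is optimal and that, if sparse noisy parity is hard, polynomial time does not suffice. Finally, for documents of bounded length and $T\gg N^2\log N$, a model's behavior after unseen token pairs can be erased at vanishing cost in loss.

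## 1 Introduction

A large language model (LLM) is usually trained on one tokenization of each text, the *canonical* one. Geh et al. (2024) studied the others and reported two findings that pull in opposite directions. The canonical tokenization typically accounts for nearly all of a string's probability. Even so, scoring answers with sampled non-canonical tokenizations raised question answering accuracy by up to 5.7 points.

How large can this gain be? And is it an accident that better training would remove? The training objective never evaluates a non-canonical sequence, so it seems to leave their probabilities free.

With a finite corpus, this can fail. Suppose the pair `[tongue,less]` never occurs in training. The word may simply be rare, or the tokenizer may have merged it into one token. A learner that sees only token IDs may be unable to tell which. To predict new rare words well, it must then also handle the split forms of merged words. It can understand those split forms while knowing almost nothing about the merged tokens.

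**Contributions.** We show that:

1. In class-based sources, where the frequent words of each class are chosen at random, a model trained on canonical IDs treats split words and novel words identically in distribution (Theorem 4.2).
2. On an explicit family of such sources, low loss forces the largest possible gain for the sampled classifiers of Geh et al., provided the number of samples grows slowly enough (Theorem 5.3).
3. The gain that no classifier of canonical IDs can recover from $m$ solved problems is $O(\sqrt{N\log N/m})$, and this rate is optimal (Theorem 6.1). For bounded-length documents, the corpus size in our example is within about a logarithmic factor of the largest at which its mechanism can be forced by a loss tolerance of $o(1)$ (Theorem 6.2).

## 2 Related Work

Cao and Rimell (2021) and Chirkova et al. (2023) estimated the marginal probability of a string over its tokenizations. Geh et al. (2024) proved this quantity hard to compute and found the gains studied here. Hofmann et al. (2021) improved classification with morphological segmentations, and Zheng et al. (2025) gained about 33 points on arithmetic by retokenizing prompts. All these gains are empirical.

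On the theoretical side, Vieira et al. (2025) and Chatzi et al. (2025) proved that masking non-canonical sequences can only improve the fit to canonical data. Wolf et al. (2026) note that canonical training leaves a model unspecified on retokenized prompts. In our example, held-out loss does determine the relevant non-canonical predictions, and a mask would delete the sequences that carry the gain. Models do learn some spelling from token IDs (Kaushal and Mahowald, 2022; Sato and Sasano, 2026), and our bounds allow for this. We know of no earlier theorem that forces a gain from non-canonical scoring or gives its optimal rate.

Several ideas are borrowed. Kalai and Vempala (2024) used the symmetry between unseen facts and falsehoods to prove that calibrated models hallucinate, and Section 4 applies a similar symmetry to words. Choosing word frequencies independently of spellings follows Goldwater et al. (2011). Deriving lower bounds from the invariances of a learner is the approach of Ng (2004). Section 6 uses standard hold-out and missing-mass arguments.

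## 3 An LLM Is Trained Without Seeing Its Spellings

A vocabulary is a set of $N$ strings, called tokens. A *tokenization* of a string is a token sequence that spells it. Byte-pair encoding (BPE; Sennrich et al., 2016) builds a vocabulary from characters by repeatedly merging the most frequent adjacent pair within words. Applying these merges in order gives the canonical tokenization. A model $p$ assigns positive next-token probabilities, and $p(v)$ is their product along a sequence $v$.

**Definition 3.1 (Blind Learner).** A *blind learner* is a randomized algorithm that outputs a model from $T$ independent documents. The documents are tokenized canonically, and tokens are renamed by a uniformly random bijection onto $[N]=\{1,\dots,N\}$. The learner's *loss* is $L=\mathbb E[-\ln p(v)]$ for a fresh canonical document $v$. It is *efficient* if both training and next-token evaluation take time polynomial in $N$.

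Ordinary pretraining is blind: when token embeddings are initialized independently from one distribution, renaming the tokens changes nothing. Training with BPE dropout (Provilkov et al., 2020) is not blind. When the source is random, the learner may know its distribution. All probabilities, losses and accuracies then average over the source as well.

Given a canonically tokenized question $Q$, the classifiers of Geh et al. choose the answer with the highest score, breaking ties at random.

- The *canonical* classifier scores an answer by $p(v^*\mid Q)$, where $v^*$ is its canonical tokenization.
- The *sampled marginal* classifier averages $p(v\mid Q)/q(v)$ over $K$ samples $v\sim q$. The look-ahead proposal $q$ draws each token from $p$, renormalized over the tokens that continue spelling the answer.
- The *sampled non-canonical* classifier does the same, but gives canonical samples weight zero. Its *exact* version sums $p(v\mid Q)$ over all tokenizations $v\ne v^*$ of the answer.
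- The *mixture* normalizes the canonical and sampled non-canonical scores across answers, then combines them with weights $\alpha$ and $1-\alpha$.

All but the first use the spellings of tokens, which the learner never received.

## 4 A Split Word Looks Like a Novel Word ...

**Definition 4.1 (Class-Based Source).** Words are partitioned into finite classes $W_s$, each larger than an integer $D$. Every word has a *split form*, a sequence of at least two tokens that spells it. There are also $M$ whole-word tokens $z_1,\dots,z_M$. A possibly random map $f$ assigns a class $f(i)$ to each $z_i$, with at most $D$ tokens per class.

Each class is independently put in uniformly random order, and its first $D$ words are *reserved*. The tokens $z_i$ of that class spell the first reserved words, in order of index. These words are *frequent*. The unreserved words are *rare*. We call $f$ and the orderings the *lexicon*.

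A document starts as a *template*, a sequence of tokens and of slots labelled by classes. The template distribution is arbitrary, except that it depends on the lexicon only through $f$. Each slot is then filled with the split form of an independent, uniform rare word of its class. We require the resulting token sequence to be canonical.

Let $\mathcal F$ consist of $f$, the training templates, the words that filled their slots, the ID bijection and the learner's random choices. It determines the trained model. Let $B_s$ be the set of words of class $s$ that filled a training slot. A rare word of class $s$ outside $B_s$ is *novel*.

**Theorem 4.2.** *In a class-based source, conditional on $\mathcal F$, the word spelled by a token $z_i$ of class $s$ is uniform on $W_s\setminus B_s$. So is a uniformly chosen novel word of class $s$, if one exists. In both cases, words of distinct classes are conditionally independent.*

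*Proof.* Fix $f$ and the templates. The observed fillers have probability zero if one of them is reserved. Otherwise their probability is the product of $(|W_s|-D)^{-1}$ over the slots, which does not depend on the orderings.

Given $\mathcal F$, the orderings are therefore independent, and each is uniform among those whose first $D$ words avoid $B_s$. This distribution is invariant under permutations of $W_s\setminus B_s$. The word in a fixed reserved position lies in this set, as does a uniformly chosen novel word. Both have invariant distributions, so both are uniform. ∎

It follows that a blind learner cannot suppress split words without also suppressing novel ones. Suppose class $s$ has $M_s$ frequent words and $\nu_s>0$ novel words. For any fixed context $h$, Theorem 4.2 gives

$$
\mathbb E\Big[\sum_{w\in W_s\text{ frequent}}p(\mathrm{split}(w)\mid h)\,\Big|\,\mathcal F\Big]
=\frac{M_s}{\nu_s}\,
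\mathbb E\Big[\sum_{w\in W_s\text{ novel}}p(\mathrm{split}(w)\mid h)\,\Big|\,\mathcal F\Big].
$$

## 5 ... and So Low Loss Can Force Maximal Signal

Our source has a simple agreement rule: a final symbol depends on the suffixes of the preceding words. Rare words expose their suffixes, while the tokenizer hides those of frequent words.

Let $n=2^r\to\infty$, and let $d\le\sqrt n$ be an integer that tends to infinity. Set

$$
M=dn,\qquad D=6d+2r,\qquad T=\lceil n^2/d\rceil .
$$

There are three more parameters: a fixed number of words $k$, a label bias $\gamma\in(0,1/2]$, and a benchmark weight $\mu\le1/2$ satisfying $\mu=\omega(dr/n)$.

**Definition 5.1 (Agreement Source).** The alphabet consists of $n$ *stems*, $n$ *suffixes* identified with $\{0,1\}^r$, $r$ *questions* and two *labels*. A word is a stem followed by a suffix, and its class is its suffix. The values $f(1),\dots,f(M)$ are independent and uniform, conditioned on no value occurring more than $D$ times. Frequent and rare words are then chosen as in Definition 4.1.

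A document is $j\,w_1\cdots w_k\,b$, where $j\in[r]$ is a uniform question, $w_t=u_ts_t$ is a word and $b$ is a label. Write

$$
y=s_1[j]\oplus\cdots\oplus s_k[j].
$$

- With probability $1-\mu$, the document is *regular*. Its words are independent, uniform rare words, and $b=y$.
- With probability $\mu$, it is *lexical*. Its words form a uniform tuple of distinct frequent words, and $b$ is $y$ flipped independently with probability $1/2-\gamma$.

The tokenizer is BPE with $M$ merges, trained on the source's pair frequencies. Questions and labels count as separate words. A frequent word is at least $\mu(n-D)/d\to\infty$ times as likely as a rare word, and merging one word changes no other pair count. Hence BPE merges exactly the frequent words, and

$$
N=M+2n+r+2,\qquad T=(1+o(1))\,N^2/d^3 .
$$

The benchmark draws a fresh lexical document. Its question is $j$, and the choices are $w_1\cdots w_k0$ and $w_1\cdots w_k1$. The correct choice ends in $b$. A classifier that outputs $y$ with probability $1/2+\beta$ has accuracy $1/2+2\beta\gamma$, so no classifier exceeds $1/2+\gamma$.

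One of our two cases uses the hardness of sparse noisy parity (Alekhnovich, 2003). Sum-of-squares lower bounds support it below about $M^{5/2}$ equations (Kothari et al., 2017); see Bangachev et al. (2024) for further evidence.

**Assumption 5.2 (Sparse Noisy Parity).** Fix any $\eta\in(0,1/2)$, and let $x\in\{0,1\}^M$ be uniform. Draw $M^2$ independent uniform five-element subsets of $[M]$. Label each with the parity of $x$ on it, flipped independently with probability $\eta$. Polynomial-size circuits distinguish this sample from one with uniform labels with advantage only $o(1)$.

Let $H$ be the entropy that a document would have, given the lexicon, if lexical labels were fair coins. This number does not depend on the lexicon.

**Theorem 5.3.** *Consider blind learners on the agreement source in either of two cases:*

- **(a)** *$k=1$ and $\gamma^2\mu T=o(N\log N)$, with no restriction on the learners;*
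- **(b)** *$k=5$ and $\gamma<1/2$ is constant, the learners are efficient, and Assumption 5.2 holds.*

*Let $1\le K=o(d)$. Then:*

1. *Every learner has $L\ge H-o(\mu)$, and some efficient learner has $L\le H+o(\mu)$.*
2. *For every learner, the canonical classifier has accuracy $1/2+o(\gamma)$.*
3. *If $L\le H+o(1)$, the sampled marginal and sampled non-canonical classifiers have accuracy $1/2+(1-o(1))\gamma$. In case (a), so does the exact non-canonical classifier.*
4. *If $L\le H+o(\mu)$, the canonical share of each answer's probability tends to $1$ in probability. Moreover, the mixture has accuracy $1/2+(1-o(1))\gamma$ for every fixed $\alpha<1$.*

*Proof.* (Sketch) The suffix bits of merged tokens cannot be learned, for lack of data in case (a) and for lack of time in case (b). A learner can therefore approach loss $H$ only by predicting regular documents well. By Theorem 4.2, a fully split benchmark answer is distributed almost like a fresh regular document, so the model predicts $y$ after it. The proposal finds this tokenization because a stem is much likelier than a merged token. The tokenization still has little mass, because a stem–suffix pair is much less likely than a merged token. Appendix A gives the full proof. ∎

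**Corollary 5.4.** *Take $k=1$, $\gamma=1/2$ and $\mu=d^{3/2}r/n$. Every blind learner within $o(1)$ of the best loss has canonical accuracy $1/2+o(1)$. With a single sample per answer, its sampled marginal and sampled non-canonical classifiers have accuracy $1-o(1)$.*

Indeed, $\mu T=\Theta(N\log N/\sqrt d)$, so case (a) applies. Since $d$ may grow arbitrarily slowly, $T/N^2$ may tend to zero arbitrarily slowly. The benchmark here is a small part of the source. In case (b) it can be half of the source, and the gain is still any prescribed constant below 50 points.

Geh et al. observed gains before their estimator had converged, and our example can show this behavior too. Some learner with $L\le H+o(\mu)$ has asymptotically optimal accuracy for $K=o(d)$, while its exact marginal is at chance (Remark A.4).

## 6 Limits on the Signal

The gain above comes from knowing the spellings. A BPE tokenizer has a short description, which limits what this knowledge is worth.

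**Theorem 6.1.** *Fix an alphabet, a word-boundary rule, and any method that answers multiple-choice problems using a model and a BPE tokenizer with $N$ tokens. Suppose we are given only the model and $m$ fresh solved problems from the test distribution, written as canonical IDs. With unlimited time, we can construct a classifier that reads only canonical IDs and whose expected accuracy is at least that of the method minus*

$$
\sqrt{\frac{3N\ln N}{2m}} .
$$

*Proof.* A tokenizer is specified by one ID for each character and three IDs for each merge, so there are at most $N^{3N}$ candidates. Each candidate $\tau$ defines a classifier: decode the IDs with $\tau$ and run the method with $\tau$.

Condition on the model, the task and the true tokenizer $\tau^*$. Let $A_\tau$ be the accuracy of this classifier, and $\hat A_\tau$ its accuracy on the solved problems, using fresh randomness on each. Hoeffding's lemma and the maximal inequality give

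$$
\mathbb E\max_\tau(\hat A_\tau-A_\tau)\le\sqrt{3N\ln N/(2m)} .
$$

Output the candidate $\hat\tau$ that maximizes $\hat A_\tau$. Since $\mathbb E\hat A_{\hat\tau}\ge\mathbb E\hat A_{\tau^*}=A_{\tau^*}$, the claim follows. ∎

This rate cannot be replaced by an asymptotically smaller one. Take $k=1$, $\mu=1/2$, $d\le n^{1/3}$ and $m=\lceil T/2\rceil$, and let $\gamma$ be any sequence that is $o(\sqrt{N\log N/m})$. Lemma A.1 keeps every such classifier at $1/2+o(\gamma)$, while Theorem 5.3 gives $1/2+(1-o(1))\gamma$. With $k=5$, the same comparison shows under Assumption 5.2 that an efficient procedure can fall short by any constant below $1/2$, although the bound in Theorem 6.1 tends to zero.

The second limit concerns the corpus size. Call an adjacent token pair *unseen* if it occurs in no training document.

**Theorem 6.2.** *Consider any source whose documents have at most $\ell$ canonical tokens. Every blind learner can be modified so that its model gives probability at most $1/N$ to each token that completes an unseen pair, and predicts uniformly afterwards. The loss increases by at most*

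$$
\frac{2\ell}{N}+\frac{\ell N^2\ln N}{T}.
$$

*Proof.* After a nonempty prefix with no unseen pair, condition the model on the tokens that form a seen pair with the last token. Then mix with the uniform distribution at weight $1/N$. If there is no such token, or the prefix contains an unseen pair, predict uniformly.

Before the first unseen pair, each token costs at most $-\ln(1-1/N)\le2/N$ more. From there on, each costs at most $2\ln N$. A pair that occurs in a document with probability $\pi$ is both unseen and present in the test document with probability $\pi(1-\pi)^T\le1/(eT)$. A union bound over the $N^2$ pairs completes the proof. ∎

The split form of a merged word is always unseen, so the modified model predicts nothing useful after it. For bounded $\ell$ and $T\gg N^2\log N$, the modification costs $o(1)$. The transfer behind part 3 of Theorem 5.3 therefore cannot be forced in that range on any source.

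## 7 Conclusion

The gain found by Geh et al. can reach its maximum while non-canonical tokenizations hold vanishing probability. On our sources, every blind learner with low enough loss shows this behavior. The model learns a rule from rare words, and the tokenizer's spellings let us apply that rule to frequent words. Recovering such a gain to within $\varepsilon$ from canonical IDs takes on the order of $N\log N/\varepsilon^2$ solved problems in the worst case.

## 8 Limitations

Our source is synthetic. Its alphabet grows, its words have two characters, and its tokenizer is trained on exact frequencies. We do not show that this mechanism causes the gains measured on real benchmarks. It concerns splits that resemble rare words, and it does not apply to learners that are shown spellings.

Theorem 6.1 compares against an optimized classifier, so it does not bound the gain over a particular model's canonical score. A logarithmic gap remains between the corpus sizes in Theorems 5.3 and 6.2.

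## A Proof of Theorem 5.3

Let the benchmark words be $w_t=u_ts_t$, with merged tokens $z_{i_t}$. For $I\subseteq[k]$, let $h_I$ be the tokenization of $j\,w_1\cdots w_k$ that splits exactly the words in $I$. Including the question, the tokenizations of the answer with label $c$ are the sequences $h_Ic$. The canonical one is $h_\emptyset c$.

We write $\mathrm{TV}$ for total variation distance. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and $X=o_P(a)$ if it tends to zero in probability.

Before conditioning, each suffix occurs $\mathrm{Bin}(M,1/n)$ times among the values of $f$. The condition in Definition 5.1 therefore fails with probability at most

$$
n\binom MD n^{-D}\le n\,(ed/D)^D\le n\,2^{-2r}=1/n. \tag{1}
$$

### A.1 Canonical IDs Do Not Reveal the Label

**Lemma A.1.** *In case (a) or (b), give an algorithm the training corpus, up to $\lceil\mu T\rceil$ further lexical documents, and $h_\emptyset$, all as canonical IDs. In case (b), require polynomial time. Then it guesses $y$ with probability $1/2+o(1)$, and hence $b$ with probability $1/2+o(\gamma)$.*

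*Proof.* We may undo the renaming, hiding only the spellings of the $z_i$. Regular documents depend on the lexicon only through the orderings, which are independent of $f$. Tokenized lexical documents and $y$ depend on it only through $f$. The algorithm can thus simulate the regular documents itself. By (1), at a cost of $1/n$ in the probability of guessing $y$, we may take the $Mr$ bits $f(i)[j]$ to be independent and uniform.

*Case (a).* Here $y=f(i_1)[j]$. The only evidence about this bit comes from the $Z$ supplied documents that begin with $j\,z_{i_1}$. Each reports it correctly with probability $1/2+\gamma$, and $\mathbb EZ\le3\mu T/(Mr)$.

The two possible distributions of one report have Hellinger affinity $\sqrt{1-4\gamma^2}$. Given $Z$, the two distributions of all reports therefore satisfy

$$
\mathrm{TV}\le\sqrt{1-(1-4\gamma^2)^Z}\le2\gamma\sqrt Z .
$$

The success probability differs from $1/2$ by at most

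$$
\gamma\,\mathbb E\sqrt Z\le\sqrt{3\gamma^2\mu T/(Mr)}=o(1),
$$

since $Mr=\Theta(N\log N)$.

*Case (b).* Suppose the success probability is $1/2+\beta$. Take a sample from Assumption 5.2 with $\eta=1/2-\gamma$. Choose the test question $j$ uniformly, let the unknown $x_i$ stand for $f(i)[j]$, and draw all other bits of $f$ ourselves.

Build each lexical document with question $j$, including the test document, from a new labelled subset listed in random order. All other documents can be generated directly. At most $2T+1\le M^2$ subsets are needed. Accept if the guess equals the withheld test label.

We accept with probability $1/2+2\beta\gamma$ for noisy parities, and $1/2$ for uniform labels. Assumption 5.2 gives $\beta=o(1)$. ∎

The canonical classifier is such an algorithm, which proves **part 2**.

### A.2 The Best Achievable Loss

Given the lexicon, let $P$ be the distribution of a canonical document whose label is deleted if the document is lexical. Its entropy is $H-\mu\ln2$. Put

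$$
\Delta=\mathbb E\,\mathbb E_{v\sim P}\ln\frac{P(v)}{p(v)},
\qquad
\Lambda=\mathbb E\big[-\ln\big(2p(b\mid h_\emptyset)\big)\big].
$$

Then

$$
L-H=\Delta+\mu\Lambda. \tag{2}
$$

No sequence in the support of $P$ is a prefix of another. Hence $p$ sums to at most one on this support, and $\Delta\ge0$.

Next, guess $b$ by sampling from $p(\cdot\mid h_\emptyset)$, using a fair coin if the sample is not a label. Lemma A.1 gives

$$
\mathbb E\,[2p(b\mid h_\emptyset)]\le1+o(1). \tag{3}
$$

Jensen's inequality now gives $\Lambda\ge-o(1)$, so $L\ge H-o(\mu)$. The next lemma completes **part 1**.

**Lemma A.2.** *Some efficient blind learner has $L\le H+O(dr/n)=H+o(\mu)$.*

*Proof.* The learner recognizes regular documents by their length, and identifies question, stem, suffix and label IDs by position. If it finds fewer than $2n+r+2$ such IDs, it outputs the uniform model.

This is unlikely. A given stem is reserved in at least half the classes with probability at most $2^n(D/n)^{n/2}\le2^{-n}$ for large $n$. If this happens to no stem, then for each character, a document is regular and contains it with probability at least $1/(4n)$. The failure probability is at most

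$$
n2^{-n}+(2n+r+2)e^{-T/(4n)}=e^{-\Omega(\sqrt n)},
$$

and the loss on failure is $O(\ln N)$.

Otherwise, the remaining $M$ IDs are the merged tokens. The model first draws a uniform question. With probability $\mu$, it continues with a uniform tuple of $k$ distinct merged tokens and a fair label. With probability $1-\mu$, it continues with $k$ independent uniform stem–suffix pairs and the following label.

Name the two label IDs $0$ and $1$ arbitrarily. The label of a regular document is then a fixed linear function of

$$
\Big(1,\ \sum_{t}e_{j,s_t}\Big)\in\mathbb F_2^{1+nr},
$$

where the $e_{j,s}$ are unit vectors. If this vector is in the span of the training vectors, Gaussian elimination determines the label. Otherwise the model uses a fair coin.

Assign the zero vector to lexical documents. Among $T+1$ documents, at most $nr+1$ have a vector outside the span of the others. By exchangeability, the coin is needed with probability at most $(nr+1)/(T+1)$.

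Finally, predict uniformly on prefixes not covered above, and mix every next-token distribution with the uniform one at weight $n^{-2}$. Altogether,

$$
L-H\le k\ln\frac n{n-D}+\frac{nr+1}{T+1}\ln2+O(n^{-2})=O(dr/n).\qquad∎
$$

### A.3 Split Answers Look Like Fresh Documents

Let $\Omega_I$ be the set of sequences consisting of a question followed by $k$ items. Item $t$ is any stem–suffix pair if $t\in I$, and any merged token otherwise. All these sequences have the same length, and

$$
|\Omega_I|=rM^k(n/d)^{|I|}.
$$

**Lemma A.3.** *Let $\hat h_I$ be uniform on $\Omega_I$ and independent of $p$. The pairs $(p,h_I)$ and $(p,\hat h_I)$ are within $o(1)$ in total variation. The pair formed by $p$ and a fresh regular document without its label is within $o(1)$ of $(p,\hat h_{[k]})$.*

*Proof.* First replace $i_1,\dots,i_k$ by independent uniform indices, at cost at most $k^2/M$. Given $\mathcal F$, their suffixes are then independent with distribution $\pi(s)=|f^{-1}(s)|/M$.

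Before conditioning $f$, each $\pi(s)$ has mean $1/n$ and variance at most $1/(nM)$. Together with (1), this gives

$$
\delta:=\mathbb E\,\mathrm{TV}(\pi,\text{uniform})\le\frac1{2\sqrt d}+\frac1n .
$$

Two of the suffixes coincide with probability at most $k^2D/M$. When they are distinct, Theorem 4.2 shows that the stems are conditionally independent, and that $u_t$ is within $|B_{s_t}|/n$ of uniform. Since $\sum_s|B_s|\le kT$,

$$
\mathbb E\,|B_{s_t}|/n\le kT/n^2+\delta .
$$

We may therefore replace the stems in $I$ by independent uniform stems, at cost at most $k^2D/M+k(kT/n^2+\delta)$. For $t\in I$, the sequence now depends on $i_t$ only through $s_t$. Replacing these suffixes by uniform ones costs at most $k\delta$. Every cost is $o(1)$, and the resulting sequence is uniform on $\Omega_I$ and independent of $\mathcal F$.

For the last claim, condition on the lexicon and on $p$. The words of a fresh regular document are independent, and each is uniform on $n(n-D)$ of the $n^2$ pairs. Making them uniform on all pairs costs at most $kD/n=o(1)$. ∎

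### A.4 The Non-Canonical Classifiers Succeed

Let $\phi(x)=x-1-\ln x$. This function is nonnegative and bounded away from zero outside every neighborhood of $1$. Thus $\mathbb E\phi(R)\to0$ implies $R\to1$ in probability.

For $v\sim P$ and $1\le l\le2k+2$, let

$$
R_l=\frac{p(v_l\mid v_{<l})}{P(v_l\mid v_{<l})},
$$

with $R_l=1$ if $v$ has fewer than $l$ tokens. Then $\mathbb ER_l\le1$ and $\sum_l\mathbb E[-\ln R_l]=\Delta$, so

$$
\sum_l\mathbb E\,\phi(R_l)\le\Delta. \tag{4}
$$

Suppose $L\le H+o(1)$. By (2) and $\Lambda\ge-o(1)$, we have $\Delta=o(1)$. Regular documents have probability at least $1/2$. By (4), every $R_l$ therefore tends to $1$ in probability on a fresh regular document.

This has two consequences on such a document. Its label is deterministic under $P$, so the model gives that label probability $1-o_P(1)$. Also, a draw from any distribution on $n$ stems has probability below $\epsilon/n$ with chance at most $\epsilon$. Choosing the regular type contributes a factor of at least $1/2$, so the reciprocal of each stem's conditional probability is $O_P(n)$, under both $P$ and $p$.

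Both statements concern only the model and the document without its label, since the latter determines $y$. Lemma A.3 transfers them to $h_{[k]}$. Writing $g_t=j\,u_1s_1\cdots u_{t-1}s_{t-1}$, we obtain

$$
p(y\mid h_{[k]})=1-o_P(1),\qquad \frac1{p(u_t\mid g_t)}=O_P(n). \tag{5}
$$

Now consider the proposal. After $g_t$, the only tokens that continue the answer are $u_t$ and $z_{i_t}$. Every other step of the fully split tokenization is forced. Its proposal probability $q_*$ is therefore the same for both answers.

Given $p$, the lexicon, $j$ and the earlier indices, $i_t$ is uniform on at least $M-k$ values. Hence $\mathbb E\,p(z_{i_t}\mid g_t)\le1/(M-k)$. Markov's inequality and (5) give

$$
1-q_*\le\sum_{t=1}^k\frac{p(z_{i_t}\mid g_t)}{p(u_t\mid g_t)}=O_P(n/M)=O_P(1/d).
$$

Since $K=o(d)$, all $2K$ samples are fully split with probability $1-o(1)$. On this event, both sampled classifiers give label $c$ the score

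$$
\frac{p(h_{[k]})}{p(j)\,q_*}\;p(c\mid h_{[k]}). \tag{6}
$$

By (5), they choose $y$ with probability $1-o(1)$. For $k=1$, the fully split tokenization is the only non-canonical one, so the exact classifier also chooses $y$. This proves **part 3**.

### A.5 The Canonical Tokenization Holds Almost All the Mass

Suppose $L\le H+o(\mu)$. Then (2) gives $\Delta=o(\mu)$ and $\Lambda=o(1)$. Lexical documents have probability $\mu$, so (4) now shows that every $R_l$ tends to $1$ in probability on them too. Consequently,

$$
p(h_\emptyset)=(1+o_P(1))\,\frac{\mu}{rM^k}. \tag{7}
$$

By (3) and $\Lambda=o(1)$, we have $\mathbb E\,\phi(2p(b\mid h_\emptyset))=o(1)$. Thus $p(b\mid h_\emptyset)\to1/2$ in probability.

To treat the other label, fix a rational $\epsilon>0$, and call $c$ *low* if $p(c\mid h_\emptyset)<1/2-\epsilon$. If exactly one label is low, guess the other, and otherwise toss a coin. This guesses $b$ with probability

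$$
\tfrac12+\tfrac12\Pr[\text{only }1-b\text{ is low}]-\tfrac12\Pr[\text{only }b\text{ is low}].
$$

By Lemma A.1, this is $1/2+o(1)$. Since $b$ is low with probability $o(1)$, so is $1-b$. The two label probabilities sum to at most one, and therefore

$$
p(c\mid h_\emptyset)=\tfrac12+o_P(1)\qquad\text{for }c=0,1. \tag{8}
$$

For $I\ne\emptyset$, the probabilities of the sequences in $\Omega_I$ sum to at most one, so $\mathbb E\,p(\hat h_I)\le1/|\Omega_I|$. Markov's inequality and Lemma A.3 give $p(h_I)=O_P\big(d/(nrM^k)\big)$. With (7) and (8), for both labels $c$,

$$
\frac{\sum_{I\ne\emptyset}p(h_Ic)}{p(h_\emptyset c)}=O_P\Big(\frac d{\mu n}\Big)=o_P(1/r). \tag{9}
$$

Finally, by (5), (6) and (8), the mixture gives $y$ the score $\alpha/2+(1-\alpha)+o_P(1)$ and the other label the score $\alpha/2+o_P(1)$. For fixed $\alpha<1$, it chooses $y$ with probability $1-o(1)$. This proves **part 4** and the theorem. ∎

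**Remark A.4.** In the learner of Lemma A.2, give one fixed label ID probability $1/2+1/r$ after merged tokens. The loss changes by $O(\mu/r)=o(\mu)$, so parts 3 and 4 still apply. With probability $1-o(1)$, the canonical probabilities of the two answers now differ by a factor $1+\Omega(1/r)$. By (9), the exact marginal then agrees with the canonical classifier with probability $1-o(1)$. Its accuracy is therefore $1/2+o(\gamma)$.
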